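# The Sample Complexity of Mode Estimation for Discrete Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A δ-mode of a distribution on $D$ discrete variables is a point that is more probable than every other point within Hamming distance δ. We ask how many samples are needed to estimate such modes. We answer this at every scale δ, up to polylogarithmic factors, for tree graphical models with bounded alphabets whose vertex and edge marginals are bounded below. Fix a small tolerance on log-probabilities and leave the degrees unrestricted. If the tree is given, finding one mode takes $\delta D$ samples, finding all modes takes $\delta D+D^2/\delta^2$, and finding the leading modes takes $\delta D+D^2/\delta$. If the tree is not given, each task takes $D^2$ samples, although the density itself can be learned from about $D$. We also determine the dependence on the tolerance and the maximum degree, and the rates for a given junction tree of bounded width. The usual plug-in estimator can need $D^2$ samples to find one mode where a new polynomial-time estimator needs about $D$.

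## 1 Introduction

Modes summarize a distribution that is too large to inspect directly. Chen, Liu, Metaxas and Zhao [6] posed the problem of estimating the leading modes of a high dimensional discrete distribution from samples. They fit a tree model to the data and compute the modes of the fit. Their theorems concern the computation. Here we study how much data the problem requires.

The answer does not follow from density estimation. A mode typically has exponentially small probability, so a model can be accurate in Kullback–Leibler divergence and still have the wrong modes. Near-ties cannot be resolved from finitely many samples, so we need a quantitative definition. Let $f=-\log p$ be the potential of the distribution $p$, and let $\rho$ be the Hamming distance.

**Definition 1 (margin).** *The margin of a labeling $x$ at scale δ is*
$$\mu_\delta(x)=\min\{f(y)-f(x):1\le\rho(x,y)\le\delta\}.$$
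*We write $\mathcal M^\delta_t=\{x:\mu_\delta(x)>t\}$. The set of δ-modes is $\mathcal M^\delta=\mathcal M^\delta_0$.*

**Problem 1 (mode estimation).** *Given $n$ independent samples from $p$, a scale δ and a tolerance $\eta>0$, solve one of the following.*

- **One.** *Output a labeling in $\mathcal M^\delta_{-\eta}$.*
- **All.** *Output a set $S$ with $\mathcal M^\delta_\eta\subseteq S\subseteq\mathcal M^\delta_{-\eta}$.*
- **Top.** *Given $M\ge 1$, output $S\subseteq\mathcal M^\delta_{-\eta}$ with $|S|\le M$. For every $x\in\mathcal M^\delta_\eta\setminus S$, we require that $|S|=M$ and that $f(z)\le f(x)+\eta$ for all $z\in S$.*

The *sample complexity* is the least $n$ for which some estimator succeeds with probability at least $9/10$ on every model in a class. For Top we take the worst $M$. Our lower bounds already hold for $M=1$.

**Theorem 1.1 (sample complexity).** *There are absolute constants $\alpha_0,\eta_0>0$ with the following property. Fix $L\ge2$ and $0<\alpha\le\alpha_0$. Consider tree models with $D$ variables, at most $L$ labels per variable, maximum degree at most $d$, and all vertex and edge marginal probabilities at least α. Let $D$ be sufficiently large, $4\le d\le D$, $1\le\delta\le D$ and $0<\eta\le\eta_0$. Put $m=\min(\delta d,D)$. The sample complexity lies between*
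$$\frac{cR}{\eta^2\log^6D}\qquad\text{and}\qquad\frac{CR\log^4D}{\eta^2},$$
*where $c,C>0$ depend only on $L$ and α, and $R$ is as follows.*

| | One | All | Top |
|---|---|---|---|
| tree given | $\delta m$ | $\delta m+\min(m,D/\delta)^2$ | $\delta m+D^2/\delta$ |
| tree not given | $m^2$ | $m^2$ | $D^2$ |

We point out three consequences for unrestricted degree ($m=D$) and constant η, ignoring logarithms.

1. Without the tree, finding a single approximate 1-mode takes $D^2$ samples. This is quadratically more than learning the whole density.
2. With the tree, the same task takes $D$ samples. The gap is caused by edges too weak to detect, and it disappears when there are none (Theorem 3.8). Even then the plug-in estimator can need $D^2$ samples (Proposition 3.4).
3. With the tree, the cost is not monotone in the scale. All is easiest at $\delta=D^{1/3}$, where it costs $D^{4/3}$. Top is easiest at $\delta=D^{1/2}$, where it costs $D^{3/2}$.

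Junction trees were proposed as future work in [6]. Theorem 4.6 gives the three rates when a junction tree of bounded width is given. The rate for All already changes at width two.

**Related work.** Algorithms for the modes of a known model were developed for chains [5] and trees [6], and later through heuristic search [8, 9]. For further guarantees, [6] refers to a technical report [7], which we have not been able to consult. We know of no earlier minimax bounds for Problem 1.

The Chow–Liu algorithm [10] learns a tree model in divergence or total variation from a nearly linear number of samples, without knowing the tree [1, 12]. Small marginals of tree Ising models without external fields can be learned from logarithmically many samples [3, 2]. Neither guarantee controls probability ratios at an atypical point. Pruning the weak edges of an estimated tree is studied in [18, 20], and pruning spurious modes of a continuous density in [16].

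Our estimator for One combines Ekeland's variational principle [13] with fresh samples in each round. Related schemes of increasing regularization are used in stochastic convex optimization [14, 15]. Our lower bounds use the methods of Assouad and Le Cam [21], moment matching for absolute values [4, 17], the parity identity of Sahai and Vadhan [19], and random matchings to conceal weak edges, as in [11].

## 2 Background

**Graphical models.** Let $G$ be a chordal graph on $D$ vertices whose cliques have at most $w+1$ vertices. Such a graph has a junction tree of width at most $w$. *Tree models* are the case $w=1$, and we allow forests. Each vertex has between 2 and $L$ labels. If $p$ factorizes over $G$, the vertices can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each vertex form a clique and
$$f(x)=\sum_v f_v(x),\qquad f_v(x)=-\log p(x_v\mid x_{\mathrm{pa}(v)}).\tag{2.1}$$
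We call the $f_v$ *factors*. Put $m_k=\min(kd,D)$, so that $m=m_\delta$. For $w\ge2$ we impose no degree bound and set $d=D$. Changing $k$ labels affects at most $2m_k$ factors.

**Assumption 1 (non-degenerate).** *Every labeling of every clique of $G$ has probability at least α.*

This assumption is in force throughout, and some such condition is necessary. Consider a star whose center has label 1 with probability $0.9^D$ and label 0 otherwise. In one model, each leaf is $+$ with probability $0.7$ regardless of the center. In another, this probability rises to $0.99$ when the center is 1. For small η and large $D$, the only member of $\mathcal M^1_{-\eta}$ is $(0,+,\dots,+)$ in the first model and $(1,+,\dots,+)$ in the second. Telling the models apart takes exponentially many samples.

**Tree density estimation.** Given $G$, let $\hat f=\sum_v\hat f_v$ be (2.1) with empirical conditional frequencies. Let $\hat\mu_\delta$ be the margin computed from $\hat f$, and write
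$$\xi=\hat f-f,\qquad \xi_v=\hat f_v-f_v,\qquad \varepsilon=\sqrt{(\log D)/n}.$$

The constants $c,C$ and those in $O(\cdot)$ depend only on $L,\alpha,w$, and may change between occurrences. We assume that $D$ is large in terms of these parameters. The sample sizes in Section 3 make ε smaller than any required constant.

By Hoeffding's inequality, with probability at least $1-D^{-4}$, every empirical marginal probability on at most $w+1$ variables is within $C\varepsilon$ of its true value. Call this event $\mathcal A$. On $\mathcal A$, all the frequencies we use are positive, and $|\xi_v(x)|\le C\varepsilon$ for all $v$ and $x$.

## 3 Method

When two fixed labelings are compared, the errors in different factors largely cancel (Sec. 3.1). This can fail for labelings chosen using the data. We recover the cancellation in two ways: by making successive choices converge (Sec. 3.2), and by showing that labelings with a large empirical margin are mostly determined by $p$ (Sec. 3.3). In Sec. 3.4 the tree is no longer given.

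### 3.1 Comparing fixed labelings

**Lemma 3.1 (cancellation).** *Let $s\ge1$. Fix, independently of the data, at most $D^s$ pairs $(y,z)$ with $\rho(y,z)\le k$. With probability at least $1-2D^{-4}$, the event $\mathcal A$ holds and all these pairs satisfy*
$$|\xi(y)-\xi(z)|\le C\big(\varepsilon\sqrt{s\,m_k}+m_k\varepsilon^2\big).$$

*Proof.* For a vertex $v$ and a labeling $x$, put $q=p(x_v\mid x_{\mathrm{pa}(v)})$ and
$$A_v(x)=\frac1n\sum_{l=1}^n\mathbf 1\{X^{(l)}_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}\}\big(\mathbf 1\{X^{(l)}_v=x_v\}-q\big).$$
Then $e^{-\xi_v(x)}=1+A_v(x)/(q\,\hat p(x_{\mathrm{pa}(v)}))$. On $\mathcal A$ we have $A_v(x)=O(\varepsilon)$, and so
$$\xi_v(x)=-A_v(x)/p(x_v,x_{\mathrm{pa}(v)})+O(\varepsilon^2).$$
At most $2m_k$ factors contribute to $\xi(y)-\xi(z)$, so the remainders total $O(m_k\varepsilon^2)$.

Reveal the samples one at a time, and the variables of each sample in the order used in (2.1). The sum of the linear terms is then a martingale with at most $2m_kn$ nonzero increments, each bounded by $2/(\alpha n)$. By Azuma's inequality, it exceeds $t$ in absolute value with probability at most $2\exp(-\alpha^2nt^2/(16m_k))$. Take $t=C\varepsilon\sqrt{sm_k}$ and apply a union bound. □

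### 3.2 Finding one mode

Let $J=\lfloor\log_2D\rfloor+2$ and $\varepsilon'=\sqrt{(\log D)/\lfloor n/J\rfloor}$. For a large constant $C_1$, define
$$\omega(k)=C_1\varepsilon'\sqrt{k\,m_k},\qquad \Delta(x,y)=\omega(\rho(x,y)).$$
The function $\sqrt{km_k}=\min(k\sqrt d,\sqrt{kD})$ is increasing and concave, and vanishes at zero. Hence Δ is a metric and $\omega(D)\le D\omega(1)$.

**Procedure 1** `Find-One-Mode`

**Input:** The graph $G$ and $n$ samples
**Output:** A labeling $\hat x$

1. Split the samples into $J$ batches of size $\lfloor n/J\rfloor$. Fit $\hat f^{(j)}$ to batch $j$.
2. Fix any labeling $x^0$.
3. For $j=1,\dots,J$, let $x^j$ minimize $\hat f^{(j)}(y)+6j\,\Delta(y,x^{j-1})$ over all $y$.
4. Return $\hat x=x^J$.

The next lemma is deterministic. It requires each fit to be accurate only relative to the previous iterate.

**Lemma 3.2 (localization).** *Let $\xi^{(j)}=\hat f^{(j)}-f$. Suppose that*
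$$|\xi^{(j)}(y)-\xi^{(j)}(x^{j-1})|\le\Delta(y,x^{j-1})\quad\text{for all }j\text{ and }y.\tag{3.1}$$
*Then $f(\hat x)-f(y)\le(6J+1)\Delta(\hat x,y)$ for all $y$.*

*Proof.* Put $r_j=\Delta(x^j,x^{j-1})$. Optimality of $x^j$ and the triangle inequality give
$$\hat f^{(j)}(x^j)-\hat f^{(j)}(y)\le6j\,\Delta(x^j,y).$$
Applying (3.1) to $y$ and to $x^j$ gives $|\xi^{(j)}(y)-\xi^{(j)}(x^j)|\le\Delta(x^j,y)+2r_j$. Therefore
$$f(x^j)-f(y)\le(6j+1)\Delta(x^j,y)+2r_j.\tag{3.2}$$

In round $j+1$, compare $x^{j+1}$ with the candidate $x^j$ and use (3.1). This gives $f(x^j)-f(x^{j+1})\ge(6j+5)r_{j+1}$. Together with (3.2) at $y=x^{j+1}$, it yields $r_{j+1}\le r_j/2$.

Thus $r_J\le2^{1-J}D\omega(1)<\omega(1)$, which forces $r_J=0$. Now apply (3.2) with $j=J$. □

**Theorem 3.3 (one mode at all scales).** *Let $G$ be given and $n\ge Cd\log^2D$. With probability at least $1-1/D$, the output of Procedure 1 satisfies*
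$$\mu_\delta(\hat x)\ge-C\log^2D\,\sqrt{\delta m_\delta/n}\qquad\text{for all }1\le\delta\le D.$$
*In particular, $C\eta^{-2}\delta m\log^4D$ samples solve One for $\eta\le1$.*

*Proof.* Condition on the first $j-1$ batches, which fixes $x^{j-1}$. At most $(DL)^k\le D^{2k}$ labelings lie at distance $k$ from it. Apply Lemma 3.1 to batch $j$ with $s=2k$. Since $m_k/k\le d$ and $d\varepsilon'^2\le1$, the term $m_k\varepsilon'^2$ is at most $\varepsilon'\sqrt{km_k}$. A union bound over $j$ and $k$ gives (3.1), and Lemma 3.2 gives the bound on the margin. The last statement uses $m\ge d$. □

The plug-in estimator of [6] does not have this guarantee, even when the tree is easy to learn.

**Proposition 3.4 (failure of the plug-in).** *For odd $D$ there is a star model with at most three labels per vertex, marginals at least $1/50$, and edge distributions independent of $D$, with the following property. If $D\le n\le cD^2$, then with probability tending to one as $D\to\infty$, Chow–Liu recovers the star and every minimizer $x$ of $\hat f$ has $\mu_1(x)\le-\log4$.*

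*Proof.* The center has label $u=1$ with probability $1/5$ and $u=0$ otherwise. Given $u$, leaf $j$ takes each of the labels $a,b$ with probability $\theta_j(u)$, and otherwise takes a third label. Half of the leaves have $(\theta_j(0),\theta_j(1))=(0.4,0.45)$, and half have $(0.45,0.4)$. If all leaves have labels in $\{a,b\}$, changing the center from 1 to 0 multiplies the probability by 4.

The mutual information between two leaves is smaller, by a constant, than that between either leaf and the center. So on $\mathcal A$, Chow–Liu recovers the star. Also on $\mathcal A$, no minimizer of $\hat f$ uses the third label. It remains to show that the minimizers have $u=1$.

Put $T_j^u=\max(\hat p_j(a\mid u),\hat p_j(b\mid u))/\theta_j(u)-1$. On $\mathcal A$, the largest fitted log-probability with center $u$ is
$$\log\hat p(u)+\sum_j\log\theta_j(u)+\sum_jT_j^u+O(D\varepsilon^2).$$
The second term does not depend on $u$.

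Condition on the samples of the center, of which $n_u$ equal $u$. The $T_j^u$ are then independent over $j$, with variance $O(1/n_u)$ and mean $\mathbb E|\hat p_j(a\mid u)-\hat p_j(b\mid u)|/(2\theta_j(u))$. By the central limit theorem and Chebyshev's inequality, with probability tending to one,
$$\sum_jT_j^u=(c_0+o(1))D/\sqrt{n_u},$$
with the same $c_0>0$ for both values of $u$. We have $n_0\sim4n_1$ and $D\varepsilon^2=o(D/\sqrt n)$. So the leaves favor $u=1$ by at least a constant times $D/\sqrt n$. For $n\le cD^2$ this exceeds $\log(\hat p(0)/\hat p(1))$. □

### 3.3 Finding all modes and the leading modes

For the other two tasks it is enough to prune the modes of the fit.

**Procedure 2** `Prune-and-Rank`

**Input:** The fit $\hat f$, a scale δ and a tolerance η
**Output:** An answer to All or Top

1. Let $\hat S=\{x:\hat\mu_\delta(x)>\eta/2\}$. For All, return $\hat S$.
2. For Top, return the $M$ members of $\hat S$ with smallest $\hat f$, or all of $\hat S$ if it has fewer.

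For a vertex set $W$ and a labeling $a$ of $W$, fix a minimizer $z(W,a)$ of the *true* potential among the labelings that extend $a$. Call a labeling $z$ *accurate* if $|\xi(y)-\xi(z)|\le\eta/4$ whenever $\rho(y,z)\le\delta$.

A mode is optimal on each small subgraph given the labels around it [5, 6]. The next lemma shows that pruned empirical modes have this property for the true potential.

**Lemma 3.5 (rigidity).** *Let $x\in\hat S\cup\mathcal M^\delta$, and suppose that $z=z(W,x_W)$ is accurate. Then $x$ and $z$ agree on every component of $G-W$ with at most δ vertices.*

*Proof.* Suppose that they differ on such a component $B$. Let $x'$ be $x$ with the labels $z_B$ on $B$, and let $z'$ be $z$ with the labels $x_B$ on $B$. Every factor that meets $B$ lies within $B\cup W$. Hence
$$f(x')-f(x)=f(z)-f(z')\le0,\qquad \hat f(x')-\hat f(x)=\hat f(z)-\hat f(z')\le\eta/4.$$
The first inequality excludes $x\in\mathcal M^\delta$, and the second excludes $x\in\hat S$. □

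**Theorem 3.6 (all modes and leading modes).** *Let $G$ be given and $\eta\le1$. Each of the following holds with probability at least $1-1/D$.*

*(a) If $G$ is a forest and $n\ge C\eta^{-2}\big(\delta m+\min(m,D/\delta)^2\big)\log D$, then $\mathcal M^\delta_\eta\subseteq\hat S\subseteq\mathcal M^\delta$.*

*(b) For any fixed width $w$, if $n\ge C\eta^{-2}(\delta m+D^2/\delta)\log D$, then the same inclusions hold and Procedure 2 solves Top for every $M$.*

Thus every reported labeling is an exact mode of $p$. If every true mode has margin above η, then $\hat S=\mathcal M^\delta$.

*Proof.* The inclusions follow once we show that
$$|\xi(y)-\xi(x)|\le\eta/2\quad\text{whenever }x\in\hat S\cup\mathcal M^\delta\text{ and }\rho(x,y)\le\delta.\tag{3.3}$$

(a) There are at most $D^{2\delta}$ labelings $z(W,a)$ with $|W|\le\delta$, and each has at most $D^{2\delta}$ labelings within distance δ. By Lemma 3.1 with $k=\delta$ and $s=4\delta$, all these $z(W,a)$ are accurate.

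Take $x,y$ as in (3.3), and let $W$ be the set on which they differ. Put $z=z(W,x_W)$, and let $y'$ be $z$ with the labels $y_W$ on $W$. Both $\xi(y)-\xi(x)$ and $\xi(y')-\xi(z)$ are sums over the factors that meet $W$. By Lemma 3.5 their terms coincide, except on edges that join $W$ to a component of $G-W$ with more than δ vertices.

There are at most $m$ such edges. There are also at most $\delta+D/\delta$ of them, since they form a forest on at most that many vertices once the large components are contracted. Each contributes $O(\varepsilon)$, so
$$|\xi(y)-\xi(x)|\le\eta/4+C\varepsilon\big(\delta+\min(m,D/\delta)\big)\le\eta/2.$$
Here we used $\delta^2\le\delta m$.

(b) There is a set $W_0$ of at most $(w+1)D/\delta$ vertices such that every component of $G-W_0$ has at most δ vertices. To construct it, root a junction tree. While more than δ vertices remain, choose a lowest bag whose subtree contains more than δ remaining vertices. Add that bag to $W_0$ and discard all vertices of the subtree. There are at most $D/\delta$ rounds. Each component cut off in a round lies in the subtree of one child, so it has at most δ vertices.

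Let $Z$ be the set of all $z(W_0,a)$. It does not depend on the data, and $|Z|\le D^{|W_0|}$. Apply Lemma 3.1 with $k=\delta$ and $s=|W_0|+2\delta$. Since $sm=O(\delta m+D^2/\delta)$, every member of $Z$ is accurate. Lemma 3.5 now gives $\hat S\cup\mathcal M^\delta\subseteq Z$, and (3.3) follows.

Finally, apply Lemma 3.1 to $Z\times Z$ with $k=D$ and $s=2|W_0|+1$. For all $x,z\in Z$,
$$|\xi(x)-\xi(z)|\le C\big(\varepsilon D/\sqrt\delta+D\varepsilon^2\big)\le\eta.$$
So within $\hat S$, the inequality $\hat f(z)\le\hat f(x)$ implies $f(z)\le f(x)+\eta$, as Top requires. □

### 3.4 Estimating modes without the tree

Now let $G$ be an unknown forest. Define the *strength* of a pair of vertices by
$$\kappa_{ij}=\sum_{a,b}|p_{ij}(a,b)-p_i(a)p_j(b)|.$$
On $\mathcal A$, the empirical strengths satisfy $|\hat\kappa_{ij}-\kappa_{ij}|\le C_2\varepsilon$ for a constant $C_2$. Put $\theta=4C_2\varepsilon/\alpha$. Run Kruskal's algorithm, in decreasing order of $\hat\kappa$, on the pairs with $\hat\kappa_{ij}>\theta$. Call the resulting forest $\hat G$, and fit $\hat f$ on $\hat G$.

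**Lemma 3.7 (forest recovery).** *On $\mathcal A$, the edges of $\hat G$ are exactly the edges $e$ of $G$ with $\hat\kappa_e>\theta$.*

*Proof.* Let $i,j$ be non-adjacent with $\hat\kappa_{ij}>\theta$. Then $\kappa_{ij}>3C_2\varepsilon/\alpha$, so a path of $G$ joins them. Let $e$ be an edge of this path.

The matrix $p_{ij}-p_ip_j^{\top}$ is obtained from the corresponding matrix of $e$ by applying at least one transition matrix to its rows or columns. These rows and columns sum to zero. A transition matrix with entries at least α contracts the $\ell_1$ norm of such a vector by a factor $1-\alpha$. Hence $\kappa_{ij}\le(1-\alpha)\kappa_e$. It follows that $\kappa_e>\kappa_{ij}+3C_2\varepsilon$, and so $\hat\kappa_e>\hat\kappa_{ij}$.

Kruskal's algorithm therefore connects $i$ and $j$ before it examines the pair $ij$. So it accepts only edges of $G$. Since $G$ has no cycle, it accepts all of those above the threshold. □

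**Theorem 3.8 (unknown tree).** *Let $\eta\le1$. Each of the following holds with probability at least $1-2/D$.*

*(a) If $n\ge C\eta^{-2}m^2\log D$, a minimizer of $\hat f$ solves One and Procedure 2 solves All. If $n\ge C\eta^{-2}D^2\log D$, Procedure 2 solves Top.*

*(b) Suppose that every edge has strength zero or at least κ, and that $n\ge C\kappa^{-2}\log D$. Then the conclusions of Theorems 3.3 and 3.6 hold, at their stated sample sizes, with $\hat G$ in place of $G$.*

*Proof.* (a) Write
$$f=-\sum_i\log p_i-\sum_{ij\in G}\log\frac{p_{ij}}{p_ip_j},$$
and write $\hat f$ in the same form on $\hat G$. An edge missing from $\hat G$ has strength at most $2\theta$, so its term is $O(\varepsilon)$. Every other term is estimated to within $O(\varepsilon)$. Hence $|\xi(y)-\xi(x)|\le Cm_k\varepsilon$ for all pairs at distance at most $k$. Use $k=\delta$ for the margins and $k=D$ for the ranking.

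(b) By Lemma 3.7, on $\mathcal A$ the forest $\hat G$ consists of the edges of nonzero strength. This forest does not depend on the data, and $p$ factorizes over it. □

### 3.5 Complexity

Computing $\hat G$ takes polynomial time. For a labeling $x$, one can compute $\min\{\hat f(y):\rho(x,y)=k\}$ for all $k$ by message passing with a counter for the distance, as in the verification step of [6]. This takes polynomial time for fixed $w$. It implements each round of Procedure 1 and also decides membership in $\hat S$.

We do not claim that the leading members of $\hat S$ can be listed in polynomial time. Each member of $\hat S$ is the unique minimizer of $\hat f$ given its labels on $W_0$, so time $L^{O(D/\delta)}\mathrm{poly}(D)$ suffices.

## 4 Lower bounds

All variables in this section take the values $\pm1$, and $\eta\le\eta_0=10^{-4}$. In every model below, the clique marginals are bounded below by an absolute constant $\alpha_0$. We write TV for total variation distance, and we take $M=1$ in Top.

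We use Assouad's argument in the following form.

**Lemma 4.1 (guessing signs).** *Let σ be uniform on $\{\pm1\}^r$. Suppose that changing any one sign changes the law of the data by at most $1/10$ in TV. Then every estimator gets at least $r/4$ signs wrong with probability greater than $1/4$.*

*Proof.* Each sign is wrong with probability at least $0.45$. So the fraction of wrong signs is at least $1/4$ with probability at least $(0.45-0.25)/0.75$. □

### 4.1 Hiding a sign

Each model consists of a *core* and of *auxiliary* vertices, which are generated conditionally on the core. A *block* is a path of core vertices forming a Markov chain in which neighbors disagree with probability $1/10$. Its first label is uniform unless we say otherwise. Each disagreement in a block adds $\log9>2$ to the potential.

Put $\nu(+)=3/4$, $\nu(-)=1/4$, $\zeta(+)=1$ and $\zeta(-)=-3$. Under ν, the function ζ has mean 0 and variance 3. An auxiliary vertex with *drive* $g$ has the conditional law
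$$\nu_g(z)=\nu(z)(1+g\zeta(z)),$$
where $g\in[-1/9,1/9]$ is a function of its parent's label. Thus $\nu_g(+)=\frac34(1+g)\in[\frac23,\frac56]$. Direct expansion gives
$$\sum_z\frac{\nu_g(z)\nu_{g'}(z)}{\nu_{g_0}(z)}=1+\lambda(g_0)(g-g_0)(g'-g_0),\qquad \lambda(g_0)=\sum_z\frac{\nu(z)\zeta(z)^2}{1+g_0\zeta(z)}\le5.\tag{4.1}$$
We pad each model to $D$ variables with isolated vertices of drive 0.

In all our models, changing an auxiliary label from $-$ to $+$ lowers $f$ by at least $1/2$, whatever the other labels are. So every member of $\mathcal M^\delta_{-\eta}$ has all its auxiliary labels equal to $+$. Let $\bar f$ be the potential of the core labels when the auxiliary labels are all $+$. Membership in $\mathcal M^\delta_{\pm\eta}$ is decided by the margin for $\bar f$, and we describe labelings by their core labels.

A *gadget of weight $h$* takes a sign σ and attaches auxiliary vertices to the core, possibly at random. Up to a constant, it adds $-\sigma\sum_vh_vx_v$ to $\bar f$, where $h_v\ge0$ and $\sum_vh_v=h$. The attachment is drawn once, before sampling, and independently for different gadgets.

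A gadget is *hidden* if the laws of $n$ samples for $\sigma=\pm1$, averaged over the attachment, are within $1/10$ in TV. It is *strongly hidden* if this holds conditionally on every value of the core samples.

**Lemma 4.2 (gadgets).** *Let $0<h\le10^{-3}$ and $b\ge1$. There are gadgets of weight $h$ of the following kinds.*

*(a) A gadget of $b$ leaves attached to any prescribed core vertices. It is strongly hidden if $nh^2\le cb$.*

*(b) A random gadget of $4b$ vertices hanging from one core vertex, in which auxiliary vertices have degree at most two. It is strongly hidden if $nh^2\le cb^2$.*

*(c) When the core is one block of $2b$ vertices, a random gadget of $b$ leaves attached to distinct vertices. It is hidden if $nh^2\le cb^2$.*

*Proof.* Put $t=\tanh(h/b)\le h/b$. A leaf with drive $\sigma tx_v$ adds $-\sigma(h/b)x_v$ to $\bar f$, up to a constant.

(a) Use $b$ such leaves. By (4.1), given the core samples, the $\chi^2$ divergence between the two signs is at most $(1+20t^2)^{bn}-1$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

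(b) Attach $2b$ *relays* $Y_1,\dots,Y_{2b}$ to the core vertex $u$, where $Y_k$ has drive $(-1)^kx_u/9$. Their total contribution to $\bar f$ does not depend on $x_u$. Put $R_k=3(-1)^k\zeta(Y_k)$. Given $x_u$, the $R_k$ are independent with mean $x_u$, and $|R_k|\le9$.

Take two fixed groups $A_+$ and $A_-$ of $b$ further vertices each. Attach the vertices of $A_\sigma$ to $u$, with drive $\sigma tx_u$. Attach those of $A_{-\sigma}$ to distinct relays through a uniformly random injection π, giving the $j$th of them the drive $-\sigma tR_{\pi(j)}$. Only $A_\sigma$ contributes a nonconstant term to $\bar f$, so the weight is $h$. Changing a relay from $-$ to $+$ lowers $f$ by at least $\log2-\log\frac{1+27t}{1-27t}>1/2$, as required.

Condition on the core samples. Let $Q$ be the law in which both groups are attached to $u$, with drive $\pm tx_u$ on $A_\pm$. This law does not depend on σ. Put $V_k=R_k-x_u$.

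(c) Attach leaf $j$ to the block vertex $\pi(j)$ with drive $\sigma tx_{\pi(j)}$, where π is a uniformly random injection. Let $Q$ be the law in which all drives are zero, and put $V_k=x_k$.

We finish (b) and (c) together. Let $P_\sigma$ be the law averaged over π, and let $\pi'$ be an independent copy of π. By (4.1),
$$1+\chi^2(P_\sigma\|Q)=\mathbb E_{\pi,\pi'}\prod_{l=1}^n\mathbb E\prod_{j=1}^b\Big(1+\lambda_lt^2V^{(l)}_{\pi(j)}V^{(l)}_{\pi'(j)}\Big),$$
where the $\lambda_l\in[0,5]$ are constants and $|V_k^{(l)}|\le10$.

We have $|\mathbb EV_k^{(l)}V_{k'}^{(l)}|\le\Gamma_{kk'}$ for a symmetric matrix Γ with row sums at most 100. In (b) take $\Gamma=100I$, and in (c) take $\Gamma_{kk'}=0.8^{|k-k'|}$. When $\sum|a_j|\le1$, we have $\prod(1+a_j)\le1+\sum a_j+(\sum|a_j|)^2$. Therefore
$$1+\chi^2(P_\sigma\|Q)\le e^{n(500bt^2)^2}\;\mathbb E_{\pi,\pi'}\exp\Big(5nt^2\sum_j\Gamma_{\pi(j)\pi'(j)}\Big).$$
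The first factor is at most $e^{nt^2}$, because $bt\le10^{-3}$.

For the second factor, fix $\pi'$ and reveal $\pi(1),\dots,\pi(b)$ in turn. Each is uniform on at least $b$ values. If $500nt^2\le1$, each step multiplies the expectation by at most $1+1000nt^2/b$. Thus $1+\chi^2(P_\sigma\|Q)\le e^{1001nt^2}$. When $nh^2\le cb^2$, both $P_+$ and $P_-$ are within $1/20$ of $Q$ in TV. □

Part (b) explains the cost of not knowing the tree. The samples do not reveal whether weak leaves hang from $u$ or from its neighbors, but only the former affect the best label of $u$.

For the next two subsections, put
$$N=\lceil\delta/4\rceil,\qquad \ell=\max\big(1,\lfloor m/(4\delta)\rfloor\big).$$
Then $N(\ell+1)\le D$ and $\ell+3\le d$. So a core with at most $N$ vertices and degree at most three can carry a gadget of at most ℓ vertices at every vertex.

Put $\beta=\ell$ if the tree is given and $\beta=\ell^2$ if it is not. Lemma 4.2 provides such a gadget that is strongly hidden whenever $nh^2\le c\beta$. We use part (a) if the tree is given or $\ell<4$, and part (b) otherwise. Note that
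$$N^2\beta\ge c\,\delta m\ \ \text{(tree given)},\qquad N^2\beta\ge c\,m^2\ \ \text{(tree not given)}.\tag{4.2}$$

### 4.2 One mode

**Theorem 4.3.** *One requires $n\ge cN^2\beta/\eta^2$.*

*Proof.* The core consists of $N$ independent uniform variables. Each carries a gadget of weight $h=2\eta/N$ with an independent uniform sign $\sigma_i$. If a labeling disagrees with σ in at least $N/4$ places, correcting them changes at most δ labels and lowers $\bar f$ by at least η. So a valid answer gets fewer than $N/4$ signs wrong. By Lemma 4.1, this cannot happen with probability $9/10$ when $nh^2\le c\beta$. □

### 4.3 Verifying whether a labeling is a mode

The preceding model need not have any mode of margin η, so it says nothing about All or Top. For these tasks we show that it is hard to decide the status of one fixed labeling.

**Theorem 4.4.** *Both All and Top require $n\ge cN^2\beta/(\eta^2\log^6D)$.*

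*Proof.* Let $K$ be the least integer with $K\equiv2\pmod4$ and $K\ge\max(6,\log_{10}(10D))$. Put $k=\lfloor N/(K+1)\rfloor$.

Suppose first that $k<1280K^2$, so that $N=O(\log^3D)$. Use one uniform core variable with a gadget of weight η. The label σ has margin $2\eta$ and the label $-\sigma$ has margin $-2\eta$. A valid answer to either task reveals σ. Hence $n\ge c\beta/\eta^2$, which suffices. From now on let $k\ge1280K^2$.

*The priors.* Let $\Sigma=\sigma_1+\dots+\sigma_K$ be a sum of independent uniform signs, and put $q=\mathbb E[\sigma_1\cdots\sigma_K|\Sigma|]$. With $\Sigma'=\sigma_3+\dots+\sigma_K$, the average of $\sigma_1\sigma_2|\Sigma|$ over $\sigma_1,\sigma_2$ is
$$\tfrac14\big(|\Sigma'+2|+|\Sigma'-2|-2|\Sigma'|\big)=\mathbf 1\{\Sigma'=0\}.$$
When $\Sigma'=0$, the product $\sigma_3\cdots\sigma_K$ equals $(-1)^{K/2-1}=1$. So $q=\Pr(\Sigma'=0)\ge1/\sqrt{2K}$. Put
$$h=\frac{4\eta}{kq},\qquad\gamma=h\,\mathbb E|\Sigma|.$$
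Then $\gamma\le hK\le\eta$.

Under the prior $H_\pm$, draw $k$ independent rows $(\sigma_{i1},\dots,\sigma_{iK})$, each uniform subject to having product $\pm1$. Let $\Sigma_i$ be the sum of row $i$, and put $T_i=\gamma+2h\min(\Sigma_i,0)$. A row has density $1\pm\prod_j\sigma_{ij}$ with respect to the uniform law, and it is symmetric under negation. Hence $\mathbb ET_i=\mp hq=\mp4\eta/k$ and $\operatorname{Var}T_i\le4h^2K$.

By Kolmogorov's inequality, with probability at least $1-128K^2/k\ge0.9$, every partial sum of the $T_i$ differs from its mean by less than η. Call such sign arrays *typical*.

*The model.* The core consists of a path $v_1,\dots,v_k$, called the spine, and paths $U_1,\dots,U_k$ with $K$ vertices each. The first vertex $u_i$ of $U_i$ is adjacent to $v_i$. Up to normalization, the core potential is
$$4\,\#\{\text{disagreeing edges inside these }k+1\text{ paths}\}+\sum_i\mathbf 1\{x_{v_i}=+,\,x_{u_i}=-\}+\gamma\sum_i\mathbf 1\{x_{v_i}=-\}.$$
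The degrees and potentials are bounded, so Assumption 1 holds. The $j$th vertex of $U_i$ carries a gadget of weight $h$ and sign $\sigma_{ij}$.

Let $x^+$ be the all-plus labeling, and measure $\bar f$ relative to it. Consider the terms with index $i$, leaving out the spine edges.

- If $x_{v_i}=+$, they total 0 when $U_i$ is all plus, and at least $1-2hK\ge1/2$ otherwise.
- If $x_{v_i}=-$, their minimum over the labels of $U_i$ is $T_i$.

For a typical array under $H_+$, flipping the spine and every $U_i$ with $\Sigma_i<0$ changes $\bar f$ by $\sum_iT_i<-3\eta$. This changes at most $N\le\delta$ labels. So no valid answer contains $x^+$.

For a typical array under $H_-$, we have $\sum_iT_i>3\eta$, and the sum over any interval exceeds $-2\eta$. A labeling with an all-minus spine thus costs more than $3\eta$. On a nonconstant spine, each maximal run of minus labels has its own disagreeing edge, and so contributes at least $4-2\eta$. A labeling other than $x^+$ with an all-plus spine costs at least $1/2$. Hence $x^+$ beats every other labeling by more than $3\eta$, and every valid answer contains it.

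*Indistinguishability.* Suppose that $nh^2\le c\beta$. The core has the same law under both priors, so condition on its samples. For one row, let $P^j_\pm$ be the two conditional laws of its $j$th gadget. The row's laws under $H_\pm$ are
$$\bigotimes_j\frac{P_+^j+P_-^j}2\ \pm\ \bigotimes_j\frac{P_+^j-P_-^j}2.$$
Their distance is $\prod_j\mathrm{TV}(P^j_+,P^j_-)\le10^{-K}$. So the two laws of the data are within $k10^{-K}\le0.1$ in TV.

A successful estimator reports $x^+$ with probability at least $0.8$ under $H_-$ and at most $0.2$ under $H_+$, which is a contradiction. Therefore $n\ge c\beta k^2q^2/\eta^2\ge cN^2\beta/(\eta^2K^3)$. □

### 4.4 All modes and the leading modes

The remaining terms come from models with many modes. A block of $\delta+1$ vertices cannot be reversed within distance δ, so both of its constant labelings are stable.

**Theorem 4.5.**

*(a) If $\min(m,D/\delta)\ge128$, All requires $n\ge c\min(m,D/\delta)^2/\eta^2$, even with the tree given.*

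*(b) If $\delta\le D/8$, Top requires $n\ge cD^2/(\delta\eta^2)$, even with the tree given.*

*(c) If the tree is not given, Top requires $n\ge cD^2/\eta^2$.*

*Proof.* (a) Put $r=\lfloor\min(m,D/\delta)/8\rfloor\ge16$, $h=4\eta/r$ and $t=\tanh h$. Take a central block of δ vertices and $r$ outer blocks of $\delta+1$ vertices. Attach the first vertex of each outer block to a central vertex, with at most $\lceil r/\delta\rceil\le d-2$ blocks per central vertex. The first vertex of outer block $i$ agrees with its parent with probability $(1+\sigma_it)/2$. Changing one sign only changes the bias of $n$ independent coins from $t$ to $-t$. So Lemma 4.1 applies when $nh^2\le c$.

For $y\in\{\pm1\}^r$, let $x(y)$ be $+$ on the central block and $y_i$ on outer block $i$. Reversing the central block changes $\bar f$ by $2h\langle\sigma,y\rangle$. Any other change of at most δ core labels creates a disagreement in a block, and costs at least $2-2hr>1$. A valid answer must therefore contain $x(y)$ if $\langle\sigma,y\rangle>r/8$, and omit it if $\langle\sigma,y\rangle<-r/8$.

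Suppose that σ and $\sigma'$ differ in at least $r/4$ places. Choose $y$ equal to σ in those places, and such that the terms $\sigma_iy_i$ in the other places sum to 0 or 1. Then $\langle\sigma,y\rangle\ge r/4$ and $\langle\sigma',y\rangle\le1-r/4<-r/8$. So no set is valid for both σ and $\sigma'$.

Given a valid answer, choose any sign vector for which it is valid. This recovers σ with fewer than $r/4$ errors. Lemma 4.1 gives $n\ge cr^2/\eta^2$.

(b) Take $r=\lfloor D/(2\delta+2)\rfloor$ independent blocks of $\delta+1$ vertices. Block $i$ carries the gadget of Lemma 4.2(a), with one leaf per vertex, weight $h=4\eta/r$ and sign $\sigma_i$.

Let $x^*$ equal $\sigma_i$ on block $i$. Reversing a block costs $2h$, and making it nonconstant costs at least $2-2h$. Thus $x^*\in\mathcal M^\delta_\eta$. A valid answer has potential at most $f(x^*)+\eta$, so it differs from $x^*$ on at most $r/8$ blocks. Lemmas 4.1 and 4.2(a) give $n\ge c\delta r^2/\eta^2$.

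(c) Take one block of $2b$ vertices, where $b=\lfloor D/3\rfloor$, with the gadget of Lemma 4.2(c) and $h=\eta$. The constant labeling σ beats every other labeling by at least $2\eta$. It is the only valid answer at every scale, so $n\ge cb^2/\eta^2$. □

*Proof of Theorem 1.1.* The upper bounds are Theorems 3.3, 3.6 and 3.8(a). The lower bounds follow from (4.2) and Theorems 4.3–4.5, since the larger of two terms is at least half their sum. When the hypothesis of Theorem 4.5(a) or (b) fails, the corresponding term of $R$ is $O(\delta m)$ and Theorem 4.4 covers it. □

### 4.5 Junction trees

**Theorem 4.6 (junction trees).** *Fix $w\ge2$, $L\ge2$ and $0<\alpha\le\alpha_0$. Consider models that satisfy Assumption 1 on a given chordal graph with cliques of at most $w+1$ vertices and no degree bound. For sufficiently large $D$, $1\le\delta\le D$ and $0<\eta\le\eta_0$, the bounds of Theorem 1.1 hold, with constants that also depend on $w$, for*
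$$R=\delta D\ \ \text{(One)},\qquad R=\delta D+D^2/\delta\ \ \text{(All and Top)}.$$

*Proof.* The upper bounds are Theorems 3.3 and 3.6(b). The lower bounds for forests with $d=D$ apply to this larger class. It remains to prove the term $D^2/\delta$ for All. Put $r=\lfloor(D-1)/(2\delta+2)\rfloor$. If $r<16$, this term is $O(\delta D)$, so assume that $r\ge16$.

The core consists of a uniform variable $u$ and $r$ blocks of $\delta+1$ vertices, all independent. Put $h=4\eta/r$ and $t=\tanh(h/(\delta+1))$. For each vertex $v$ of block $i$, add an auxiliary vertex with the two parents $u,v$ and drive $\sigma_itx_ux_v$. The model factorizes over a forest together with one vertex $u$ adjacent to all others. This graph is chordal with cliques of size at most three.

Let $x(y)$ have $x_u=+$ and equal $y_i$ on block $i$. Flipping $u$ changes $\bar f$ by $2h\langle\sigma,y\rangle$. Any other change of at most δ core labels costs at least $2-2hr$. As in Theorem 4.5(a), a valid answer recovers σ with fewer than $r/4$ errors. The computation in Lemma 4.2(a) shows that Lemma 4.1 applies when $nh^2\le c(\delta+1)$. Hence $n\ge c\delta r^2/\eta^2\ge cD^2/(\delta\eta^2)$. □

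## 5 Conclusion

For non-degenerate tree models with bounded alphabets, we have determined the sample complexity of finding one mode, all modes and the leading modes, at every scale and up to polylogarithmic factors. Mode estimation differs from density estimation in three ways: (1) knowing the tree can reduce the sample size by a polynomial factor; (2) optimizing the maximum likelihood fit can be far from optimal; (3) the task can be easiest at an intermediate scale, where there are few modes and each has few competitors. Our results assume that the data come from the model class. The exact logarithmic factors, unknown junction trees and misspecified models are left open.
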